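\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\wh{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calF}{\mathcal F}
\newcommand{\calW}{\mathcal W}
\newcommand{\Pp}{\mathcal P_+}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{Optimal Model Averaging for Conditional Generative Models:\\ Uniqueness of MMD and the Exact Price of Other Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional generative models can be averaged with asymptotically optimal weights under the squared maximum mean discrepancy (MMD), from one response per input and without regularity of the target. Gong, He and Zhang (2026) proposed extending this theory to other integral probability metrics (IPMs). We determine how far it extends. First, a divergence that is convex in the model admits distribution-free optimal averaging with $N$ responses per input if and only if it has an unbiased risk criterion based on $N$ responses. It follows that, for every fixed $N$, MMD is the only IPM whose square admits optimal averaging. Second, for every bounded separable IPM, every power $p\ge1$ and every $N$, we find the best factor in an oracle inequality and give a sample-based method that attains it, with static or input-adaptive weights. For $N=1$ a finite factor is the norm of a martingale transform, and responses beyond the first $\lfloor p\rfloor$ never reduce it. For the Wasserstein distance it is $3$ for all $p$ and $N$, although it is $1$ without covariates. Finally, for Lipschitz targets in input dimension $q$, a squared IPM other than MMD regains optimality exactly when $N+(\log n)/q\to\infty$. For the Wasserstein distance on an interval, the excess risk that no number of inputs can remove has exact order $1/N$.

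\medskip
\noindent\textbf{Keywords:} conditional generative model, frequentist model averaging, integral probability metric, maximum mean discrepancy, asymptotic optimality
\end{abstract}

\section{Introduction}

A conditional generative model returns a random response to a prompt or covariate. When several such models are available, a weighted mixture may describe the target conditional distribution better than any one of them. The data for choosing the weights have a particular shape. There may be many inputs, but they are high-dimensional and each comes with very few responses. The target distribution at a given input then cannot be estimated.

\citet{ghz} showed that optimal weights can still be learned. Their methods, \textsc{StaticMA} and \textsc{MoEMA}, use only samples from the generators and asymptotically match the best weights in squared MMD averaged over inputs. Their theory for \textsc{StaticMA} restricts neither the input dimension nor the dependence of the target on the input. They introduce MMD as one choice of IPM and leave other choices as an open direction. This direction matters because generative models are often judged in stronger metrics, such as the Wasserstein distance.

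There is a broader question behind it. Classical frequentist model averaging chooses weights by minimising an exactly or nearly unbiased estimate of risk \citep{hansen,hr}. When no such estimate exists, this construction is unavailable, but some other procedure might still find the best weights. Finding a minimiser is, after all, a weaker task than estimating the function being minimised.

In this paper, we show that no other procedure can succeed, and we compute what can be achieved instead. The results fall into three groups. The first characterises the criteria that admit optimal averaging. An unbiased criterion is necessary as well as sufficient (Theorem~\ref{thm:char}), and this singles out MMD among squared IPMs, whatever the fixed number of responses per input (Theorem~\ref{thm:mmd}). The impossibility already holds for two known candidates and arbitrary gates.

The second group gives the theory for all other IPMs. The best factor in an oracle inequality is a geometric constant $\kappa_{p,N}\in[1,3]$ of the metric, provided that empirical measures converge uniformly in that metric. Otherwise no finite factor is possible from samples (Theorems~\ref{thm:upper}--\ref{thm:values}). Table~\ref{tab} lists examples. The third group determines when smoothness or growing replication restores optimality (Theorems~\ref{thm:threshold} and~\ref{thm:rate}).

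\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Metric & Power $p$ & Optimal factor\\
\midrule
MMD & $2$ & $1$\\
MMD & $4$ & $1$ if and only if $N\ge3$\\
MMD & $1$ & $3$\\
Total variation on three points & $2$ & in $(1,2/\sqrt3\,]$\\
Wasserstein-1 on a cube & any & $3$\\
Total variation on $\mathbb N$ & any & $\infty$\\
\bottomrule
\end{tabular}
\caption{Optimal factors for the $p$th root of the risk, with any fixed number $N$ of responses per input and generators accessible only through samples.}
\label{tab}
\end{table}

Section~\ref{sec:related} discusses related work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:method} presents the method, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material that follows.

\section{Related Work}\label{sec:related}

\subsection{Model Averaging and Scoring Rules}
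The averaged squared MMD was used to evaluate conditional generators by \citet{huang} and to combine them by \citet{ghz}. \citet{song} obtain minimax rates for comparing two generators under it. These works rely on the kernel score \citep{gr}, which is unbiased for the risk up to a term that does not involve the model.

Several results describe which losses have such scores. Under mild conditions, a proper scoring rule with symmetric divergence is equivalent to a kernel score \citep{wz}. Divergences that can be evaluated without bias from finitely many samples are polynomials \citep{fkw}, and sample Wasserstein gradients are biased \citep{bellemare}. These statements concern criteria of a prescribed form. Theorem~\ref{thm:char} concerns all procedures.

\subsection{Hypothesis Selection and Evaluability}
Without covariates, one can select among $M$ known distributions within a factor $3$ in total variation \citep{yatracos}, and this is optimal \citep{bkm}. For mixture outputs compared with the best candidate, the optimal factor is $3-2/M$ \citep{aacs}. \citet{amms,ammsw} show that a bounded IPM either is estimable, so that two models can be compared with factor $1$, or has optimal factor $3$.

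Those lower bounds come from the size of the response space. The obstruction studied here is present for binary responses and for estimable metrics, and it produces factors strictly between $1$ and $3$. Our method runs exponential weights \citep{fs} over constraints, in the manner of \citet{blackwell}. \citet{kst} and \citet{aacssz} use this scheme for hypothesis selection, with scores derived from the triangle inequality. The new ingredient here is a family of scores that attains the exact constant of each metric.

\subsection{Moment Matching}
Our lower bounds use priors with matching moments and their duality with polynomial approximation \citep{lns,cl}. Drawing the conditional law independently at each input is a standard device in distribution-free inference \citep[e.g.,][]{barber}. A $1/N$ barrier for a different task, learning a population of Bernoulli parameters from $N$ trials each, appears in \citet{tkv}.

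\section{Problem Setting and the IPM Criterion}\label{sec:setup}

Let $\calX$ and $\calY$ be standard Borel spaces, with $\calX$ infinite and $|\calY|\ge2$, and write $[n]=\{1,\dots,n\}$. We observe $n$ independent blocks $(x_i,y_{i,1},\dots,y_{i,N})$. Here $x_i\sim P_X$ and, given $x_i$, the responses are independent with law $P_{x_i}$. The generators $Q^{(1)},\dots,Q^{(M)}$ are fixed conditional distributions, pretrained or fitted on separate data. A \emph{problem} consists of $P_X$, the target $P$ and the generators. For a weight function $w:\calX\to\Delta^{M-1}$, define
\[
Q_{w,x}=\sum_{m=1}^Mw_m(x)Q^{(m)}_x,\qquad R(w)=\E_{X\sim P_X}D(P_X^{\,\rm cond},Q_{w,X}),
\]
where $P_X^{\,\rm cond}$ denotes $P_x$ at $x=X$. We identify the simplex $\Delta^{M-1}$ with the constant weight functions. We write $\mu f=\int f\,d\mu$, and $\|\mu\|_1$ for the total mass of $|\mu|$.

For finite $\calY_0\subset\calY$, let $\Pp(\calY_0)$ be the set of laws with support exactly $\calY_0$. We call $D$ a \emph{divergence} if, on every $\Pp(\calY_0)^2$, it is finite, continuous, nonnegative, zero exactly on the diagonal, and convex in its second argument.

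\begin{definition}\label{def:opt}
A divergence \emph{admits optimal averaging with $N$ responses} if, for every finite $\calY_0$ and every compact convex $\mathcal C\subset\Pp(\calY_0)$, there are procedures $\wh w=\wh w_n$ such that
\begin{equation}\label{eq:opt}
\limsup_{n\to\infty}\ \sup\Big\{\E R(\wh w)-\min_{w\in\Delta^{M-1}}R(w)\Big\}\le0 .
\end{equation}
The supremum is over problems with $M=2$ whose conditional laws all lie in $\mathcal C$. The procedure may be randomised, may know $P_X$ and the generators, and may return any weight function.
\end{definition}

This requirement is deliberately weak, which makes its failure a strong statement. It asks for uniformity over targets, but only on finite response sets and only against static weights.

\begin{definition}
A divergence is \emph{$N$-unbiased} if on every $\Pp(\calY_0)$ it can be written as $D(P,Q)=D_0(P)+P^{\otimes N}S_Q$ for some functions $D_0$ and $S_Q:\calY_0^N\to\mathbb R$.
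\end{definition}

Our main examples are $D(P,Q)=\|P-Q\|^p$, where $p\ge1$ and $\|\mu\|=\sup_{f\in\calF}|\mu f|$ is the norm of an IPM. The risk of \citet{ghz} has $p=2$, with $\calF$ the unit ball of a reproducing kernel Hilbert space.

\begin{assumption}\label{ass}
The class $\calF$ consists of measurable functions into $[0,1]$ and separates finitely supported laws. For every $\epsilon>0$ there is a measurable map $T:\calY\to\calY$ with countable range such that $|f(y)-f(Ty)|\le\epsilon$ for all $f\in\calF$ and $y\in\calY$.
\end{assumption}

The range $[0,1]$ is a normalisation for bounded IPMs. It gives $\|P-Q\|\le1$, and $\|\mu\|\le\|\mu\|_1/2$ when $\mu$ has total mass zero. The separability condition holds if $\calY$ is countable, or if $\calF$ is equicontinuous on a separable metric space. It therefore covers the Wasserstein-1 distance on bounded Euclidean sets and MMDs with bounded continuous characteristic kernels.

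Let $\wh Q_k$ be the empirical measure of $k$ draws from $Q$, and put $\rho(k)=\sup_Q\E\|\wh Q_k-Q\|$. This sequence is nonincreasing, because $\wh Q_{k+1}$ is the average of its leave-one-out versions. The condition $\rho(k)\to0$ is the uniform Glivenko--Cantelli property. Finally, let $V$ be the space of finitely supported signed measures of total mass zero, with norm $\|\cdot\|$.

\begin{definition}\label{def:kappa}
A pair $(Z,A)$ of $V$-valued random variables, each with finitely many values, is \emph{$N$-matched} if $\E(Z^{\otimes r}\mid A)$ is nonrandom for $r=1,\dots,N$. Let $\kappa_{p,N}$ be the smallest $\kappa\ge0$ such that
\begin{equation}\label{eq:kappa}
\E\|Z-\E A\|^p\le\kappa^p\,\E\|Z-A\|^p\quad\text{for all $N$-matched pairs.}
\end{equation}
\end{definition}

One may think of $Z$ as the target and of $A$ as a good candidate. Matching means that $N$ responses reveal nothing about which candidate is good, so the statistician uses the mixture $\E A$.

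A constant $A$ shows that $\kappa_{p,N}\ge1$. If $(Z,A)$ is $1$-matched and $U=Z-A$, then
\begin{equation}\label{eq:transform}
Z-\E A=U-\E(U\mid A)+\E U .
\end{equation}
Conditional expectation is a contraction in $L^p$, so $1\le\kappa_{p,N}\le\kappa_{p,1}\le3$.

\section{Model Averaging Methodology}\label{sec:method}

In this section, $D(P,Q)=\|P-Q\|^p$ and Assumption~\ref{ass} holds. We first construct a substitute for the unbiased criterion and then use it to choose weights.

\subsection{Sample-Based Comparison Scores}

\begin{lemma}\label{lem:score}
Let $a_1,\dots,a_J$ be finitely supported laws on a countable set $\calY_0\subset\calY$. Let $\lambda\in\Delta^{J-1}$, $\bar a=\sum_j\lambda_ja_j$ and $\epsilon\in(0,1)$. There are functions $s_j:\calY_0^N\to[-B,B]$ such that
\begin{align}
P^{\otimes N}s_j&\ge\|P-\bar a\|^p-\kappa_{p,N}^p\|P-a_j\|^p&&\text{for all $j$ and all laws $P$ on $\calY_0$},\label{eq:s1}\\
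\textstyle\sum_j\lambda_js_j&\le\epsilon&&\text{pointwise}.\label{eq:s2}
\end{align}
One can take $B=5p6^p$ if $N=1$, and $B=C_{p,N}J/\epsilon$ if $N\ge2$, where $C_{p,N}$ depends only on $p$ and $N$.
\end{lemma}

By \eqref{eq:s1}, the score $s_j$ has positive mean whenever $a_j$ beats the current mixture by more than the factor $\kappa_{p,N}$. By \eqref{eq:s2}, the scores cannot be large on average.

\subsection{ScoreMA}

Let $\calW$ be a class of weight functions that is totally bounded in the distance $\sup_x\|w(x)-w'(x)\|_1$. Examples are the constant weights, and softmax gates whose scores lie in a H\"older ball on a cube. Fix $\epsilon\in(0,1)$, an $\epsilon$-net $w^1,\dots,w^J\in\calW$, and the map $T$ of Assumption~\ref{ass}. Let $\widetilde w^j(x)$ be a measurable rounding of $w^j(x)$ to a finite $\epsilon$-net of the simplex. Put $\gamma=B^{-1}\sqrt{2\log J/n}$. For $i=1,\dots,n$, \textsc{ScoreMA} performs three steps.
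\begin{enumerate}
\item Set $\lambda_{i,j}\propto\exp(\gamma\sum_{t<i}s_{t,j})$ and $\bar w^i=\sum_j\lambda_{i,j}w^j$.
\item Draw $N_g$ responses from each generator at $x_i$ and apply $T$ to them. With $\wh Q_{i,m}$ the resulting empirical measures, set $a_{i,j}=\sum_m\widetilde w^j_m(x_i)\wh Q_{i,m}$.
\item Take the scores of Lemma~\ref{lem:score} for $\calY_0=T(\calY)$, $(a_{i,j})_j$ and $\lambda_i$. Record $s_{i,j}=s_j(Ty_{i,1},\dots,Ty_{i,N})$.
\end{enumerate}
The output is $\wh w=n^{-1}\sum_i\bar w^i$, which lies in the convex hull of $\calW$. Only countably many arguments can occur in Step~3, so any fixed choice of scores gives a measurable procedure.

\section{Theoretical Results}\label{sec:theory}

\subsection{Criteria That Admit Optimal Averaging}

\begin{theorem}\label{thm:char}
A divergence admits optimal averaging with $N$ responses if and only if it is $N$-unbiased. If it is not, there are $c>0$ and two generators, neither depending on $x$, with the following property. For every $n$ and every procedure, some $(P_X,P)$ satisfies
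\[
\xi:=\min_{w\in\Delta^1}R(w)\ge c,\qquad \mathbb P\{R(\wh w)/\xi\ge1+c\}\ge c .
\]
\end{theorem}

Theorem~\ref{thm:char} is a converse to the classical construction of model averaging criteria. Optimality results usually require that the oracle risk $\xi$ not vanish too quickly. Here the risk ratio fails to converge to one even though $\xi$ is bounded away from zero. The proof is in Section~\ref{p:char}.

We call $\|\cdot\|^p$ \emph{polynomial} if its restriction to every finite-dimensional subspace of $V$ is a polynomial.

\begin{theorem}\label{thm:mmd}
\textup{(i)} Under Assumption~\ref{ass}, $\|P-Q\|^p$ admits optimal averaging with $N$ responses if and only if $p$ is an even integer, $p\le N+1$, and $\|\cdot\|^p$ is polynomial. For $p=2$ and any $N$, this holds if and only if the IPM is the MMD of a bounded kernel.

\textup{(ii)} Let $|\calY|\ge3$, and let $f\in C^2(0,\infty)$ be strictly convex with $f(1)=0$. The $f$-divergence $\sum_yQ(y)f\{P(y)/Q(y)\}$ admits optimal averaging with $N$ responses if and only if $f(u)$ is a multiple of $u\log u$ plus a polynomial of degree at most $N$.
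\end{theorem}

With one response per input, these two families thus contain only two kinds of criteria that admit optimal averaging: squared MMD and the Kullback--Leibler divergence. The latter uses likelihoods. The Hellinger and Jensen--Shannon divergences fail for every $N$. The proof is in Section~\ref{p:mmd}.

\subsection{Exact Oracle Factors for Static and Input-Adaptive Averaging}

From now on, $D(P,Q)=\|P-Q\|^p$ and Assumption~\ref{ass} holds.

\begin{theorem}\label{thm:upper}
For every problem and every $\alpha\in(0,1)$, with probability at least $1-\alpha$, \textsc{ScoreMA} satisfies
\[
R(\wh w)\le\kappa_{p,N}^p\inf_{w\in\calW}R(w)+B\,\frac{\sqrt{2\log J}+\sqrt{2\log(1/\alpha)}}{\sqrt n}+2p3^p\{5\epsilon+\rho(N_g)\}.
\]
\end{theorem}

For static weights and $N=1$, the choice $\epsilon=n^{-1/2}$ gives a remainder of order $\sqrt{M\log n/n}+\rho(N_g)$. The complexity of the response space therefore affects only the number of generated samples, and not the number of observations. The proof is in Section~\ref{p:upper}.

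We next show that the leading constant is exact. For each $M$, fix a convex, totally bounded class $\calW_M$ that contains the constant weights. A procedure is \emph{sample-based} if it accesses the generators through at most $nMN_g$ draws, at inputs that it may choose adaptively. A factor $\kappa$ is \emph{attainable} if, for every $M$ and $\epsilon>0$, there are $n$, $N_g$ and a sample-based procedure with values in $\calW_M$ such that
\[
\E R(\wh w)\le\kappa^p\inf_{w\in\calW_M}R(w)+\epsilon\quad\text{for all problems.}
\]

\begin{theorem}\label{thm:exact}
If $\rho(k)\to0$, then $\kappa$ is attainable if and only if $\kappa\ge\kappa_{p,N}$. Smaller factors remain unattainable when the generators are known exactly. If $\rho(k)\not\to0$, no finite factor is attainable.
\end{theorem}

The optimal factor is thus the same for static weights and for mixture-of-experts gates. The next theorem evaluates it.

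\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[\textup{(i)}] $\kappa_{p,1}$ is the supremum of the operator norms of $U\mapsto U-\E(U\mid\mathcal G)+\E U$ on $L^p(\Omega;V)$, over finite probability spaces $\Omega$ and $\sigma$-fields $\mathcal G$.
\item[\textup{(ii)}] $\kappa_{p,N}=\kappa_{p,\lfloor p\rfloor}$ for all $N\ge\lfloor p\rfloor$, where $\lfloor p\rfloor$ is the integer part of $p$.
\item[\textup{(iii)}] $\kappa_{p,N}=1$ if and only if the condition of Theorem~\ref{thm:mmd}\textup{(i)} holds.
\item[\textup{(iv)}] $\kappa_{p,N}=3$ if $p=1$, or if $V$ contains $\ell_1^k$ isometrically for every $k$. The latter holds for the Wasserstein-1 distance on any bounded subset of $\mathbb R^d$ containing a segment, and for the Kolmogorov distance on $\mathbb Q$.
\end{enumerate}
\end{theorem}

For squared risk, a third response per input never improves the factor. For the square of the Wasserstein-1 distance, the best guarantee is exactly nine times the oracle risk. Intermediate values also occur. Total variation on three points has a hexagonal unit ball, which is not an ellipse but is within a factor $2/\sqrt3$ of one. Part (iii) and \eqref{eq:kappa} then give $1<\kappa_{2,N}\le2/\sqrt3$. Theorems~\ref{thm:exact} and~\ref{thm:values} are proved in Sections~\ref{p:exact} and~\ref{p:values}.

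\subsection{Smooth Targets and Growing Replication}

The preceding lower bounds use targets that vary irregularly with the input. The next theorem shows that a Lipschitz condition removes the obstruction only in very low dimension.

\begin{theorem}\label{thm:threshold}
Suppose that $\rho(k)\to0$ and that $\|\cdot\|^p$ is not polynomial. Fix $M\ge2$, let $N=N_n$ and $N_g\to\infty$, and let $\calX$ be the Euclidean unit ball of $\mathbb R^{q_n}$. Consider problems with $\|P_x-P_{x'}\|\le\|x-x'\|_2$ for all $x,x'$. Some sample-based procedure satisfies \eqref{eq:opt} over these problems if and only if
\[
N_n+\frac{\log n}{q_n}\longrightarrow\infty .
\]
\end{theorem}

The factor in Theorem~\ref{thm:values} does not improve with $N$, but the scale of the hard problems does. We determine this scale in a basic case. For fixed $M\ge2$, let $\mathcal E(N)$ be the infimum, over $n$, $N_g$ and sample-based procedures, of the supremum of $\E R(\wh w)-\min_{\Delta^{M-1}}R$ over all problems.

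\begin{theorem}\label{thm:rate}
For the Wasserstein-1 distance on $[0,1]$ and any integer $p\ge1$, there are constants $c_p,C_p>0$ such that $c_p/N\le\mathcal E(N)\le C_p/N$ for all $N$.
\end{theorem}

With enough inputs, the weights can therefore be chosen more accurately than the rate $N^{-1/2}$ at which each conditional law is estimated. However, no number of inputs removes the term $1/N$. The proofs are in Sections~\ref{p:threshold} and~\ref{p:rate}.

\section{Discussion}\label{sec:disc}

This paper determines which criteria allow optimal averaging of conditional generators, and the exact loss under the IPMs that do not. When inputs are high-dimensional and responses are few, the use of MMD by \citet{ghz} cannot be replaced by any other squared IPM.

The scope of the results should be kept in mind. The lower bounds concern guarantees that are uniform over targets, and they do not exclude convergence for each fixed target at a target-dependent rate. The generators are independent of the data used for weighting. \textsc{ScoreMA} establishes what is statistically attainable and is not claimed to be computationally efficient.

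Two questions remain. One is the exact factor for a fixed number of candidates. The other is whether $B$ can be made independent of $J$ when $N\ge2$. The second question does not arise when $\kappa_{p,N}=\kappa_{p,1}$, as for the Wasserstein distance, since one may then use only the first response.

\appendix
\section*{Supplementary Material}

\section{Auxiliary Results}

A \emph{prior} is a finitely supported probability measure $\pi$ on the laws over a finite set $\calY_0$. For a prior, or a signed combination of priors, put $\nu(\pi)=\int P^{\otimes N}d\pi(P)$. The functions $P\mapsto P^{\otimes N}S$ form the finite-dimensional space $\Pi_N$ of polynomials of degree at most $N$ in $P$. Hence $\nu(\pi)=\nu(\pi')$ if and only if $\pi$ and $\pi'$ have the same moments up to order $N$. We also use the fact that point evaluations span the dual of any finite-dimensional space of functions.

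\subsection{A Lower Bound from Matched Priors}

Let $\tau$ be a random variable with finitely many values and let $\Theta$ be a finite set. Suppose we are given laws $a_{\tau,m}$, $m\in[M]$, and priors $\pi_{\tau,\theta}$, $\theta\in\Theta$, such that $\nu(\pi_{\tau,\theta})$ does not depend on $\theta$. Put
\[
H_\theta(w)=\E_\tau\int D\Big(P,\sum_mw_ma_{\tau,m}\Big)d\pi_{\tau,\theta}(P),\qquad w\in\Delta^{M-1}.
\]
These functions are finite and continuous in all our applications. Label distinct inputs by the pairs $(\tau,k)$, $k\in[K]$. Let $P_X$ be the law of $(\tau,k)$ with $k$ uniform and independent of $\tau$, and let $Q^{(m)}_{(\tau,k)}=a_{\tau,m}$. Generate a random target by drawing $\theta$ uniformly, and then $P_{(\tau,k)}\sim\pi_{\tau,\theta}$ independently over inputs.

\begin{lemma}\label{lem:lower}
Let $c\ge0$, and consider any procedure whose output $\wh w(\tau,k)$ does not depend on $\tau$. The mean of $\E R(\wh w)-c\min_{\Delta^{M-1}}R$ over the random target is at least
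\[
\Big(1-\frac{n^2}{K}\Big)\min_w\ave_\theta H_\theta(w)-c\ave_\theta\min_wH_\theta(w),
\]
where $\ave_\theta$ denotes the average over $\Theta$.
\end{lemma}

\begin{proof}
Write $R(\wh w)$ as the expected loss at a new input $(\tau_0,k_0)$, and let $k_1,\dots,k_n$ be the labels of the observed inputs. The labels $k_0,\dots,k_n$ are distinct with probability at least $1-n^2/K$. Condition on distinct values.

Given $\theta$ and the inputs, the response blocks are then independent with laws $\nu(\pi_{\tau_i,\theta})$. These laws do not depend on $\theta$, and the target at the new input is drawn independently of the blocks. Thus the data are independent of $(\theta,\tau_0,P_{(\tau_0,k_0)})$, and so is the weight vector used at the new input. The conditional expected loss is therefore at least $\min_w\ave_\theta H_\theta(w)$. When the labels are not distinct, the loss is nonnegative.

Finally, $\E\{R(w)\mid\theta\}=H_\theta(w)$ for constant $w$, so $\E(\min_wR\mid\theta)\le\min_wH_\theta$.
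\end{proof}

When $\tau$ is constant, the lemma applies to every procedure.

\subsection{Proof of Lemma~\ref{lem:score}}

Write $\kappa=\kappa_{p,N}$ and $h_j(P)=\|P-\bar a\|^p-\kappa^p\|P-a_j\|^p$, so that $|h_j|\le3^p$. Assume first that $\calY_0$ is finite. For priors $\pi_1,\dots,\pi_J$, put
\[
\nu_j=\nu(\pi_j),\qquad\bar\nu=\sum_j\lambda_j\nu_j,\qquad\Gamma=\sum_j\lambda_j\|\nu_j-\bar\nu\|_1 .
\]
We first show that, for a suitable $L$ and all priors,
\begin{equation}\label{eq:stab}
\sum_j\lambda_j\pi_jh_j\le\epsilon+L\Gamma .
\end{equation}
Let $I\sim\lambda$ and, given $I$, let $P\sim\pi_I$. If $\Gamma=0$, the pair $(P-\bar a,a_I-\bar a)$ is $N$-matched, so the left side of \eqref{eq:stab} is nonpositive by \eqref{eq:kappa}.

\emph{Step 1: $N=1$.} The pair $Z=P-\nu_I$, $A=a_I-\bar\nu$ is $1$-matched. With $v=\bar\nu-\nu_I$,
\[
Z-A=P-a_I+v,\qquad Z-\E A=P-\bar a+v .
\]
We have $\|v\|\le1$ and $\E\|v\|\le\Gamma/2$, and $t^p$ is $p2^{p-1}$-Lipschitz on $[0,2]$. By \eqref{eq:kappa}, the left side of \eqref{eq:stab} is at most $(1+3^p)p2^{p-2}\Gamma$. So $L=p6^p$ suffices.

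\emph{Step 2: $N\ge2$.} By polarisation, the symmetrisation of $\delta_{y_1}\otimes\dots\otimes\delta_{y_N}$ equals
\[
\frac1{N!}\sum_{\emptyset\ne S\subset[N]}(-1)^{N-|S|}|S|^N\Big(\frac1{|S|}\sum_{i\in S}\delta_{y_i}\Big)^{\otimes N}.
\]
The absolute values of the coefficients sum to at most $2^NN^N/N!\le(2e)^N$. The measure $\bar\nu-\nu_j$ is symmetric and has mass zero. It therefore equals $\nu(\sigma_j)$ for a finitely supported signed measure $\sigma_j$ of mass zero with $\|\sigma_j\|_1\le(2e)^N\|\nu_j-\bar\nu\|_1$.

Let $b=2\cdot3^p$, $G=\{j:\lambda_j\ge\epsilon/(bJ)\}$ and $\zeta=\sum_{j\in G}|\sigma_j|$. Then $\|\zeta\|_1\le(2e)^NbJ\Gamma/\epsilon$. Define
\[
\pi_j'=\pi_j+\sigma_j+\zeta\quad(j\in G),\qquad\pi_j'=\sum_i\lambda_i\pi_i+\zeta\quad(j\notin G).
\]
These measures are nonnegative, have the same mass, and all satisfy $\nu(\pi'_j)=\bar\nu+\nu(\zeta)$. After normalisation, the case $\Gamma=0$ gives $\sum_j\lambda_j\pi_j'h_j\le0$. Moreover, $\pi_jh_j-\pi_j'h_j\le b\|\zeta\|_1+b\mathbf 1\{j\notin G\}$ and $\sum_{j\notin G}\lambda_j\le\epsilon/b$. This proves \eqref{eq:stab} with $L=(2e)^Nb^2J/\epsilon$.

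\emph{Step 3: duality.} For functions $u_j:\calY_0^N\to[-L,L]$, put $\bar u=\sum_j\lambda_ju_j$ and
\[
\Psi(u,\pi)=\sum_j\lambda_j\{\pi_jh_j-(\nu_j-\bar\nu)u_j\}=\sum_j\lambda_j\{\pi_jh_j-\nu_j(u_j-\bar u)\}.
\]
The first expression and \eqref{eq:stab} give $\sup_\pi\min_u\Psi\le\epsilon$. The function $\Psi$ is affine and continuous in each argument, both domains are convex, and the domain of $u$ is compact. By the minimax theorem \citep{sion}, some $u$ satisfies $\sup_\pi\Psi(u,\pi)\le\epsilon$. By the second expression, this says that $\sum_j\lambda_jc_j\le\epsilon$, where
\[
c_j=\sup_P\{h_j(P)-P^{\otimes N}(u_j-\bar u)\}.
\]
The scores $s_j=c_j+u_j-\bar u$ satisfy \eqref{eq:s1}, \eqref{eq:s2} and $|s_j|\le3^p+4L$.

\emph{Step 4: countable $\calY_0$.} Exhaust $\calY_0$ by finite sets containing the supports of the $a_j$. A diagonal subsequence of the corresponding scores converges pointwise. The limit satisfies \eqref{eq:s2}, and satisfies \eqref{eq:s1} for finitely supported $P$. Both sides of \eqref{eq:s1} are $\|\cdot\|_1$-continuous in $P$, so it holds for all $P$. \qed

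\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:char}}\label{p:char}

\emph{Sufficiency.} Choose $P_1,\dots,P_r\in\Pp(\calY_0)$ whose evaluations form a basis of the dual of $\Pi_N$. There are then functions $S_l$ such that $g(P)=\sum_lg(P_l)P^{\otimes N}S_l$ for all $g\in\Pi_N$. Fix $Q_0\in\mathcal C$. Since $D(\cdot,Q)-D(\cdot,Q_0)\in\Pi_N$, the function
\[
\widetilde S_Q=\sum_l\{D(P_l,Q)-D(P_l,Q_0)\}S_l
\]
has mean $D(P,Q)-D(P,Q_0)$ under $P^{\otimes N}$. It is bounded and uniformly continuous in $Q\in\mathcal C$. The criterion $n^{-1}\sum_i\widetilde S_{Q_{w,x_i}}(y_{i,1},\dots,y_{i,N})$ thus has mean $R(w)$ minus a constant. By Hoeffding's inequality on a finite net of weights, its expected maximal deviation from this mean tends to zero, uniformly over problems. Its minimiser satisfies \eqref{eq:opt}.

\emph{Necessity.} Suppose $D$ is not $N$-unbiased on $\Pp(\calY_0)$. Then $D(\cdot,Q_1)-D(\cdot,Q_0)\notin\Pi_N$ for some $Q_0,Q_1\in\Pp(\calY_0)$. Some finitely supported signed measure on $\Pp(\calY_0)$ annihilates $\Pi_N$ but not this function. It has mass zero, so its normalised positive and negative parts are priors $\mu_0,\mu_1$ with $\nu(\mu_0)=\nu(\mu_1)$. For $t\in[0,1]$ and $\theta\in\{0,1\}$, put
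\[
Q_t=(1-t)Q_0+tQ_1,\qquad g_\theta(t)=\int D(P,Q_t)\,d\mu_\theta(P),\qquad e_\theta(t)=D(Q_\theta,Q_t).
\]
These four functions are convex and continuous, hence absolutely continuous, and $g_0-g_1$ is not constant. So there is $t_0\in(0,1)$ at which all four are differentiable and $g_0'(t_0)\ne g_1'(t_0)$.

Each $e_\theta$ is convex and vanishes only at $t=\theta$, which gives $e_0'(t_0)>0>e_1'(t_0)$. We can therefore choose $b_0,b_1>0$ such that
\[
\tfrac12\{g_0'(t_0)+g_1'(t_0)\}+b_0e_0'(t_0)+b_1e_1'(t_0)=0 .
\]
Let $\pi_\theta=(\mu_\theta+b_0\delta_{Q_0}+b_1\delta_{Q_1})/(1+b_0+b_1)$ and $H_\theta(t)=\int D(P,Q_t)\,d\pi_\theta$. Then $\nu(\pi_0)=\nu(\pi_1)$ and $H_0'(t_0)=-H_1'(t_0)\ne0$. Thus $t_0$ minimises the convex function $H_0+H_1$ but minimises neither summand. Consequently
\begin{equation}\label{eq:gap}
\beta:=\min_t\ave_\theta H_\theta(t)-\ave_\theta\min_tH_\theta(t)>0 .
\end{equation}

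Apply Lemma~\ref{lem:lower} with constant $\tau$, generators $Q_0,Q_1$ and $c=1$. All laws involved lie in a fixed compact convex subset of $\Pp(\calY_0)$, so all risks are bounded by a constant $b$. As $K\to\infty$, the mean excess risk is at least $\beta-o(1)$.

With probability tending to one, the random target equals each of $Q_0$ and $Q_1$ on at least a fixed fraction $c_0>0$ of the inputs. On that event, $\xi\ge c_0\min_t\{e_0(t)+e_1(t)\}>0$. For large $K$, some target in this event has $\E R(\wh w)-\xi\ge\beta/2$. Then $R(\wh w)-\xi\ge\beta/4$ with probability at least $\beta/(4b)$. Since $\xi\le b$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:mmd}}\label{p:mmd}

By Theorem~\ref{thm:char}, it suffices to decide when $D$ is $N$-unbiased.

(i) Write $\Phi=\|\cdot\|^p$, and suppose $D$ is $N$-unbiased. Let $V_0\subset V$ consist of the measures supported on a finite set $\calY_0$ with $|\calY_0|\ge2$, and let $P_0$ be uniform on $\calY_0$. Take $P=P_0+z$, and compare $Q=P_0+v$ with $Q=P_0$. This shows that, for all small $v$, the function $z\mapsto\Phi(z-v)-\Phi(z)$ is a polynomial of degree at most $N$ on a fixed ball $O\subset V_0$ around zero.

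Difference quotients converge to derivatives in the sense of distributions, and a finite-dimensional space of distributions is closed. So all first derivatives of $\Phi$ on $O$ are polynomials of degree at most $N$, and $\Phi$ is a polynomial of degree at most $N+1$ on $O$. The identity $\Phi(tz)=|t|^p\Phi(z)$ now forces $p$ to be an even integer with $p\le N+1$, and $\Phi$ to be a homogeneous polynomial on all of $V_0$.

Conversely, under this condition, $\Phi(P-Q)-\Phi(P-P_0)$ has degree at most $p-1\le N$ in $P$. So $D$ is $N$-unbiased.

For $p=2$, the condition says that the norm of $V$ comes from an inner product, which is true of every MMD. Given such an inner product, fix $y_0$ and define the bounded positive-definite kernel $\mathsf k(y,y')=\langle\delta_y-\delta_{y_0},\delta_{y'}-\delta_{y_0}\rangle$. Its MMD agrees with the IPM on finitely supported laws and, by $\|\cdot\|_1$-continuity, on countably supported laws. Assumption~\ref{ass} gives $|\mathsf k(y,y')-\mathsf k(Ty,Ty')|\le2\epsilon$. Letting $\epsilon\to0$ shows that $\mathsf k$ is measurable and that the two metrics agree on all laws.

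(ii) Suppose $D$ is $N$-unbiased, and take $\calY_0=\{y_1,y_2,y_3\}$. Put $\psi(u)=f(u)-uf'(u)$. Differentiating $D$ in $Q$ along $\delta_{y_1}-\delta_{y_2}$ shows that
\[
P\mapsto\psi\{P(y_1)/Q(y_1)\}-\psi\{P(y_2)/Q(y_2)\}
\]
belongs to $\Pi_N$. Vary $P(y_1)$ with $P(y_2)$ fixed, and let $Q(y_1)$ be arbitrarily small. It follows that $\psi$ is a polynomial of degree at most $N$ on $(0,\infty)$. Since $\psi'(u)=-uf''(u)$, the function $f$ has the stated form. Conversely, for such $f$, the only term of $D$ outside $\Pi_N$ is a multiple of $\sum_yP(y)\log P(y)$, which does not involve $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{p:upper}

Write $\kappa=\kappa_{p,N}$, and let $j$ minimise $R(w^j)$ over the net. Then $R(w^j)\le\inf_\calW R+p\epsilon$. This settles the case $J=1$, so assume $J\ge2$.

Hoeffding's lemma and \eqref{eq:s2} give $\log\sum_l\lambda_{i,l}e^{\gamma s_{i,l}}\le\gamma\epsilon+\gamma^2B^2/2$. The sum over $i$ of the left sides equals $\log\{J^{-1}\sum_l\exp(\gamma\sum_is_{i,l})\}$. Keeping only the term $l=j$ yields
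\begin{equation}\label{eq:regret}
\frac1n\sum_is_{i,j}\le\epsilon+B\sqrt{2\log J/n}.
\end{equation}

Let $\E_i$ denote expectation given the rounds before $i$. Let $P_i'$ be the image of $P_{x_i}$ under $T$, and put $\bar a_i=\sum_l\lambda_{i,l}a_{i,l}$. Given $x_i$, the responses are independent of the generated samples and of the past. So \eqref{eq:s1} gives
\[
\E_is_{i,j}\ge\E_i\|P_i'-\bar a_i\|^p-\kappa^p\,\E_i\|P_i'-a_{i,j}\|^p .
\]
We have $\|P'_i-P_{x_i}\|\le\epsilon$ and $\E_i\|a_{i,l}-Q_{w^l,x_i}\|\le2\epsilon+\rho(N_g)$ for each $l$. Since $\lambda_i$ is determined by the past, the same bound holds for $\E_i\|\bar a_i-Q_{\bar w^i,x_i}\|$. The function $t^p$ is $p$-Lipschitz on $[0,1]$, and $\kappa\le3$. Hence
\[
\E_is_{i,j}\ge R(\bar w^i)-\kappa^pR(w^j)-2p3^p\{3\epsilon+\rho(N_g)\}.
\]
By the Azuma--Hoeffding inequality, $n^{-1}\sum_i(\E_is_{i,j}-s_{i,j})\le B\sqrt{2\log(1/\alpha)/n}$ with probability at least $1-\alpha$. By convexity, $R(\wh w)\le n^{-1}\sum_iR(\bar w^i)$. Combining these bounds with \eqref{eq:regret} proves the theorem. \qed

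\subsection{Proof of Theorem~\ref{thm:exact}}\label{p:exact}

If $\rho(k)\to0$, Theorem~\ref{thm:upper} and $R\le1$ show that $\kappa_{p,N}$ is attainable: choose $\epsilon$ and $\alpha$ small, and then $N_g$ and $n$ large.

\emph{Smaller factors.} Let $\kappa<\kappa_{p,N}$, and choose an $N$-matched pair with $\E\|Z-\E A\|^p>\kappa^p\E\|Z-A\|^p$. Let $P_0$ be uniform on a finite set that supports all values of $Z$ and $A$. Choose $b>0$ so small that $P_0+bZ$ and $P_0+bA$ are always probability measures.

Let $(Z_m,A_m)$, $m\in[M]$, be independent copies of the pair. In Lemma~\ref{lem:lower}, take $\tau=(A_1,\dots,A_M)$, $a_{\tau,m}=P_0+bA_m$ and $\Theta=[M]$. Let $\pi_{\tau,\theta}$ be the law of $P_0+bZ_\theta$ given $\tau$. By matching, $\nu(\pi_{\tau,\theta})$ does not depend on $\theta$. We have
\[
H_\theta(w)=b^p\,\E\Big\|Z_\theta-\sum_mw_mA_m\Big\|^p,\qquad\min_wH_\theta(w)\le b^p\,\E\|Z-A\|^p .
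\]
The function $\ave_\theta H_\theta$ is convex and invariant under permutations of $w$, so equal weights minimise it. By the law of large numbers, its minimum tends to $b^p\E\|Z-\E A\|^p$ as $M\to\infty$. We can thus fix $M$ such that
\[
\beta:=\min_w\ave_\theta H_\theta(w)-\kappa^p\ave_\theta\min_wH_\theta(w)>0 .
\]

Let $\eta=\beta/(12p)$, and take a finite $\eta$-net of $\calW_M$. By the pigeonhole principle, there is an infinite subset of $\calX$ on which every member of the net oscillates by at most $\eta$. Every member of $\calW_M$ oscillates there by at most $3\eta$. Place all inputs in this subset. Replacing $\wh w$ by its value at one fixed input changes its risk by at most $3p\eta=\beta/4$, and Lemma~\ref{lem:lower} applies to the modified procedure. For any $n$ and any procedure, a large $K$ now gives a problem with $\E R(\wh w)-\kappa^p\inf_{\calW_M}R\ge\beta/2$. The generators in this construction are fixed and may be known.

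\emph{The case $\rho(k)\not\to0$.} There is $\beta>0$ such that $\rho(k)>\beta$ for all $k$. Take $M=2$, let $P_X$ be a point mass, and let $n_0=nN+2nN_g$. For large $k$, choose $Q$ with $\E\|\wh Q_k-Q\|>\beta$. Draw two independent lists of $k$ independent points from $Q$. At every input, let $Q^{(m)}$ be the empirical measure of list $m$, and let $P=Q^{(\theta)}$ with $\theta$ uniform on $\{1,2\}$. The oracle risk is zero, and
\[
R(\wh w)=(1-\wh w_\theta)^p\|Q^{(1)}-Q^{(2)}\|^p .
\]

Each observed or generated response reads a uniformly chosen position in one list. Draw these $n_0$ positions in advance. They are distinct with probability at least $1-n_0^2/k$, and we condition on distinct values. All responses are then independent draws from $Q$, whatever $\theta$ is. So $\wh w$ is independent of $\theta$, and $\E(1-\wh w_\theta)^p\ge2^{-p}$.

Condition further on $\theta$ and on the whole run of the procedure. The unread entries are still independent draws from $Q$. Replacing the read entries by fresh draws changes $Q^{(1)}-Q^{(2)}$ by at most $n_0/k$ in norm. By Jensen's inequality, the conditional mean of $\|Q^{(1)}-Q^{(2)}\|$ is therefore at least $\beta-n_0/k$. The mean risk is at least $(1-n_0^2/k)2^{-p}(\beta-n_0/k)^p$. This tends to $(\beta/2)^p$ as $k\to\infty$, for any $n$ and $N_g$. \qed

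\subsection{Proof of Theorem~\ref{thm:values}}\label{p:values}

(i) Identity \eqref{eq:transform} bounds $\kappa_{p,1}$ by the supremum. Conversely, given $U$ and $\mathcal G$, put $A=-\E(U\mid\mathcal G)$ and $Z=U+A$. Then $\E(Z\mid A)=0$, $Z-A=U$ and $Z-\E A=U-\E(U\mid\mathcal G)+\E U$.

(ii) Let $r=\lfloor p\rfloor<N$. Clearly $\kappa_{p,N}\le\kappa_{p,r}$. For the reverse inequality, let $(Z,A)$ be $r$-matched, with values in a finite-dimensional space $V_0$. Let $\pi_j$ be the law of $Z$ given the $j$th value of $A$.

For $r<k\le N$, choose a finitely supported signed measure $\sigma_{j,k}$ on $V_0$ whose moments of order $k$ are the negatives of those of $\pi_j$, and whose moments of all other orders in $\{0,\dots,N\}$ vanish. Pushing $\sigma_{j,k}$ forward by $z\mapsto tz$ and multiplying by $t^{-k}$ preserves these properties. Let $\sigma_j^t$ be the sum over $k$ of the resulting measures, and put
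\[
\pi_j^t=\pi_j+\sigma_j^t+\sum_i|\sigma_i^t| .
\]
These measures are nonnegative, and their moments of orders $0,\dots,N$ do not depend on $j$. After normalisation they define an $N$-matched pair $(Z^t,A)$ with the same law of $A$. As $t\to\infty$,
\[
\int(1+\|z\|^p)\,d|\sigma_j^t|(z)=O(t^{p-r-1})\to0 .
\]
Hence both sides of \eqref{eq:kappa} for $(Z^t,A)$ converge to those for $(Z,A)$. This gives $\kappa_{p,r}\le\kappa_{p,N}$.

(iii) Suppose the condition holds. Then $\|z-a\|^p-\|z\|^p$ has degree at most $N$ in $z$. Let $(Z,A)$ be $N$-matched, and let $A'$ be a copy of $A$ independent of $Z$. Matching and Jensen's inequality give
\[
\E\|Z-A\|^p=\E\|Z-A'\|^p\ge\E\|Z-\E A\|^p .
\]
Conversely, suppose $\kappa_{p,N}=1$. The restriction of the IPM to any finite set with at least two points also has constant $1$, and has $\rho(k)\to0$. By Theorem~\ref{thm:upper}, $D$ admits optimal averaging, and Theorem~\ref{thm:mmd} applies.

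(iv) Consider first the real line with $p=1$. Let $A=1$ with probability $\eta$ and $A=0$ otherwise. Given $A=0$, let $Z=0$. Given $A=1$, let $Z=1-1/\eta$ with probability $\eta$ and $Z=1$ otherwise. Then
\[
\E(Z\mid A)=0,\qquad\E|Z-A|=\eta,\qquad\E|Z-\E A|=3\eta-4\eta^2+2\eta^3 .
\]
Let $\eta\to0$ and apply the construction in (ii). For every $N$, this gives real $N$-matched pairs with $\E|Z-\E A|/\E|Z-A|$ arbitrarily close to $3$. Since $V$ contains a line, $\kappa_{1,N}=3$.

Now suppose $u_1,\dots,u_k\in V$ satisfy $\|\sum_ic_iu_i\|=\sum_i|c_i|$. Take independent copies $(Z_i,A_i)$ of such a real pair, and set $\mathbf Z=k^{-1}\sum_iZ_iu_i$ and $\mathbf A=k^{-1}\sum_iA_iu_i$. This pair is $N$-matched, because conditional moments factor over coordinates. As $k\to\infty$, the law of large numbers gives
\[
\E\|\mathbf Z-\E\mathbf A\|^p\to(\E|Z-\E A|)^p,\qquad\E\|\mathbf Z-\mathbf A\|^p\to(\E|Z-A|)^p .
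\]
Hence $\kappa_{p,N}=3$.

For the examples, let $y_0,\dots,y_k$ be ordered points on a line and put $v_i=\delta_{y_i}-\delta_{y_{i-1}}$. The Wasserstein norm of $\sum_ic_iv_i$ is $\sum_i|c_i|\,\|y_i-y_{i-1}\|_2$, which gives $\ell_1^k$. Its Kolmogorov norm is $\max_i|c_i|$, and $\ell_\infty^{2^k}$ contains $\ell_1^k$ isometrically. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{p:threshold}

\emph{Sufficiency.} Suppose we have estimates $\widetilde P_i$ with $r_n:=n^{-1}\sum_i\E\|\widetilde P_i-P_{x_i}\|\to0$. Let $\wh Q_{i,m}$ be the empirical measure of $N_g$ draws from $Q^{(m)}_{x_i}$. Minimise $n^{-1}\sum_i\|\widetilde P_i-\sum_mw_m\wh Q_{i,m}\|^p$ over $\Delta^{M-1}$. In expected supremum norm, this criterion is within $p\{r_n+M\rho(N_g)\}$ of $n^{-1}\sum_i\|P_{x_i}-Q_{w,x_i}\|^p$. The latter converges to $R(w)$ uniformly over weights and problems, by Hoeffding's inequality on a net. So \eqref{eq:opt} holds.

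Taking $\widetilde P_i$ to be the empirical measure of block $i$ gives $r_n\le\rho(N_n)$. Alternatively, partition the ball into at most $(6/\eta)^{q_n}$ cells of diameter at most $\eta\le1$. Let $\widetilde P_i$ be the empirical measure of the first responses of all blocks in the cell of $x_i$. Given the cell memberships, these are independent draws from a law within $\eta$ of $P_{x_i}$. Treating cells with fewer than $k$ inputs separately gives, for every $k$,
\[
r_n\le\eta+\rho(k)+k(6/\eta)^{q_n}/n .
\]
If $N_n+(\log n)/q_n\to\infty$, the smaller of the two bounds, optimised over $\eta$ and $k$, tends to zero.

\emph{Necessity.} If the condition fails, then along a subsequence $N_n=N$ is constant and $q_n\ge c\log n$ for some $c>0$. Put $\eta=e^{-3/c}$. By a volume comparison, the ball contains $K=n^3\le\eta^{-q_n}$ points $z_1,\dots,z_K$ at mutual distances at least $\eta$.

By Theorem~\ref{thm:mmd}, $D$ is not $N$-unbiased. Take the generators and priors of Section~\ref{p:char}, repeating a generator if $M>2$. Contract all of them by the map $P\mapsto Q_0+(\eta/2)(P-Q_0)$. The moments still match, and the gap \eqref{eq:gap} is multiplied by $(\eta/2)^p$. For any uncontracted laws $P^1,\dots,P^K$, the target
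\[
P_x=Q_0+\sum_k(\eta/2-\|x-z_k\|_2)_+\,(P^k-Q_0)
\]
takes the contracted values at the points $z_k$. It is $1$-Lipschitz, because the bumps have disjoint interiors and $\|P^k-Q_0\|\le1$. Lemma~\ref{lem:lower} gives worst-case excess risk at least $(\eta/2)^p\beta-1/n$ along the subsequence. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{p:rate}

Write $W_1(P,Q)=\int_0^1|F_P-F_Q|$, where $F_P$ is the distribution function of $P$.

\emph{Upper bound.} Since $\mathcal E(N)\le1$, we may assume $N\ge p$. Let $r=\lfloor N/p\rfloor$. By Jackson's theorem, there is a polynomial $g$ of degree at most $r$ with $|g(z)-|z||\le C/r$ on $[-1,1]$. Then
\[
\widetilde D(P,Q)=\int_{[0,1]^p}\prod_{l=1}^pg\{F_P(t_l)-F_Q(t_l)\}\,dt
\]
is within $C_p'/N$ of $W_1^p(P,Q)$. The integrand is a polynomial of degree at most $N$ in $F_P(t_1),\dots,F_P(t_p)$. Replace each monomial by a product of indicators $\mathbf 1\{y_j\le t_l\}$, using a different response for each factor. The result is an unbiased estimator of $\widetilde D(P,Q)$. It is bounded, and Lipschitz in $F_Q$ for the supremum norm, with constants depending only on $N$ and $p$.

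Average this estimator over blocks, replace the generators by their empirical measures, and minimise over the simplex. As $n,N_g\to\infty$, the criterion converges to the risk under $\widetilde D$, uniformly over weights and problems. Hence $\mathcal E(N)\le2C_p'/N$.

\emph{Lower bound.} Put $b=3^{-p}$ and $u=b/(2N)$. For a polynomial $g$ of degree at most $N$, Bernstein's inequality states that $|g'(z)|\le N(1-z^2)^{-1/2}\max_{[-1,1]}|g|$. If $g$ is odd, it follows that $|g(u)|\le b\max_{[-1,1]}g$.

By the separation theorem, the functional $g\mapsto-g(u)/b$ on these odd polynomials lies in the compact convex hull of the evaluations at points of $[-1,1]$. So there is a finitely supported probability measure $\sigma$ on $[-1,1]$ with $g(u)+b\,\sigma g=0$ for all such $g$. If $Z\sim(\delta_u+b\sigma)/(1+b)$, then $Z$ and $-Z$ have the same moments up to order $N$.

For $z,t\in[-1,1]$, define laws on $\{0,\frac12,1\}$ by
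\[
P^z=\Big(\frac{1+z}4,\frac{1-z}4,\frac12\Big),\qquad Q^t=\Big(\frac{1+t}4,\frac{2-t}4,\frac14\Big).
\]
Then $W_1(P^z,Q^t)=(1+|z-t|)/8$. Apply Lemma~\ref{lem:lower} with constant $\tau$ and generators $Q^{-1},Q^{1}$, repeated if $M>2$. Take the laws of $P^Z$ and $P^{-Z}$ as priors. The two risk functions are $H(t)$ and $H(-t)$, where $H(t)=8^{-p}\E(1+|Z-t|)^p$. By convexity, their average is minimised at $t=0$. Letting $K\to\infty$ gives
\[
\mathcal E(N)\ge H(0)-H(u)\ge\frac{pu-bp3^{p-1}u}{8^p(1+b)}=\frac{pb}{3\cdot8^p(1+b)}\cdot\frac1N .
\]
This completes the proof. \qed

\end{document}
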